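# Contagion and cutoff for the time-lagged marginal expected shortfall

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-lagged marginal expected shortfall (TMES) is the mean of a variable $X_h$ given that a systemic indicator $Y_0$ exceeds a high threshold $u$. We determine its behavior at all lags for GARCH-type recursions with correlated shocks and a general network of spillovers. Partial regular variation, the basic condition for the existence of the TMES, holds if and only if a tilted Lyapunov exponent is negative. If this exponent is positive, the effect of the systemic event does not decay at fixed lags. It ends abruptly at lag $\tau\log u$, where $\tau$ is explicit, and the shape of the transition is given by Brownian last-passage percolation on the network. An institution that is tail independent of the system can stay affected much longer than the system itself. We also construct a nonparametric estimator of the whole lag curve for thresholds beyond the range of the sample.

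## 1. Introduction

When a financial system is hit by an extreme event, one wants to know which institutions are affected and for how long. The *marginal expected shortfall* (MES) $\mathbb E[X\mid Y>u]$, where $X$ describes an institution and $Y$ the system, addresses the first question. For the second, Liu, Liu and Zhao [22] take a stationary series $(X_t,Y_t)$ and introduce the *time-lagged marginal expected shortfall* (TMES)
$$\delta(h)=\lim_{u\to\infty}\delta_u(h),\qquad \delta_u(h)=\mathbb E[X_h\mid Y_0>u],\quad h\ge0 .$$
Its relatives include the extremogram [13] and the causal tail coefficient [17], in which $X$ is a rank. They show that the limit exists under uniform integrability and *partial regular variation*, a form of regular variation that rescales $Y$ but not $X$. This leaves two questions. When does partial regular variation hold in dynamic models of systemic risk? And does a limit at a fixed lag describe how the effect of a crisis fades?

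We answer both for the pair of stochastic recursions
$$\mathbf Y_t=\mathbf A_t\mathbf Y_{t-1}+\mathbf B_t,\qquad \mathbf V_t=\mathbf C_t\mathbf V_{t-1}+\mathbf D_t . \tag{1.1}$$
The coefficients are nonnegative and iid over time, with any dependence among them at a given time. The first recursion describes the system. The second describes the volatilities of a network of institutions, as in multivariate GARCH models [3, 20].

The answer involves two Lyapunov exponents for each strongly connected class $k$ of the network. In ordinary times the class contracts at rate $\gamma_k>0$. While a systemic event builds up, the system grows at a rate $\mu>0$ and the class has a different exponent $\lambda_k$. An institution escapes contagion exactly when $\lambda_k<0$ for its own class and all classes upstream of it. Otherwise its recovery takes
$$\tau\log u+\Xi\sqrt{\log u},\qquad \tau=\max_{j\preceq k}\frac{\lambda_j^+}{\mu\,\gamma_k}, \tag{1.2}$$
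periods, up to a smaller error. The maximum runs over those classes, $j\preceq k$ means that $j$ feeds into $k$, and $\Xi$ is a Brownian last-passage functional. Thus one class may amplify the shock and another may store it.

Estimation of the MES is studied in [9, 10], its version for heavy-tailed time series in [18], and inference for causal tail coefficients in [6]. The tail of $\mathbf Y_t$ and the change of measure that we use are due to Kesten [21]. Asmussen [1] showed that a random walk conditioned to reach a high level follows a tilted law. Collamore and Mentemeier [11] proved conditioned limit theorems of this kind for a single matrix recursion. The closest work on several recursions is by Mentemeier and Wintenberger [24], who use the drift of one coordinate under the tilt of another to prove asymptotic independence in diagonal models. Marginal tails of triangular models are treated in [12]. Abrupt convergence to equilibrium is known as cutoff [14]; see [23] for chains started far from equilibrium. Brownian last-passage limits were found for queues in series by Glynn and Whitt [16]. If $\mathbf V=\mathbf Y$ is scalar, (1.2) is a simple consequence of the central limit theorem. The work in general lies in finding the state of the whole network during a systemic event, on scales that regular variation does not detect.

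We make three contributions. First, we identify the build-up of a systemic event in total variation and deduce a necessary and sufficient condition for partial regular variation. Second, we find the TMES at all lags. For bounded $X$ we obtain the location, width and shape of the cutoff. For heavy-tailed $X$ we obtain the growth exponent and the location of the cutoff, but not its shape. Third, we use this shape to extrapolate the empirical TMES to events that do not occur in the sample.

Section 2 introduces the model and settles the existence question. Section 3 contains the results on all lags, with examples, and Section 4 treats estimation. The longer proofs are given in the Appendix.

## 2. TMES in a network of stochastic recursions

The norm $\|\cdot\|$ is the sum of the absolute values of the entries, and $c$ denotes positive constants that may change. Let $\zeta_t=(\mathbf A_t,\mathbf B_t,\mathbf C_t,\mathbf D_t)$, $t\in\mathbb Z$, be iid, with $\mathbf A_t$ of size $l\times l$ and $\mathbf C_t$ of size $d\times d$. The vector $\mathbf V_t$ may contain $\mathbf Y_t$. This covers direct spillovers from the system, as well as institutions that belong to it.

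Fix a probability row vector $\mathbf a$ and a coordinate $i$, and write
$$Y_t=\mathbf a\mathbf Y_t,\qquad V_t=V_{i,t},\qquad x=\log u,\qquad \mathbb P_u=\mathbb P(\,\cdot\mid Y_0>u).$$
We take $X_t=f(V_t)$. The TMES of $g(V_t,\zeta_{t+1})$, for instance of a squared return, is obtained from $f(v)=\mathbb E g(v,\zeta_0)$.

Draw an arrow from $w$ to $v$ if $(\mathbf C_t)_{vw}\neq0$. The strongly connected components are called *classes*, and $\mathbf C_t^{(k)}$ is the diagonal block of class $k$. Write $j\preceq k$ if $j=k$ or a path leads from $j$ to $k$. Classes from which $i$ cannot be reached do not affect $V_t$. We delete them and call the set of remaining classes $\mathcal K$. Let $H_t$ be one plus the sum of the absolute logarithms of the nonzero entries of $\zeta_t$.

**Condition (K)**

1. Each entry of $\zeta_0$ is a.s. zero or a.s. positive. The matrices $\mathbf A_0$ and $\mathbf C_0^{(k)}$ are primitive, that is, some power has only positive entries. Moreover $\mathbf B_0\ne0$, and $\mathbf D_0$ has a positive entry in every class.
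2. The top Lyapunov exponent of $(\mathbf A_t)$ is negative. That of $(\mathbf C_t^{(k)})$ is $-\gamma_k<0$.
3. For some $\alpha>0$, $\lim_n n^{-1}\log\mathbb E\|\mathbf A_n\cdots\mathbf A_1\|^\alpha=0$. The logarithms of the spectral radii of the positive products of matrices from the support of $\mathbf A_0$ generate a dense subgroup of $\mathbb R$.
4. $\mathbb E\|\mathbf B_0\|^\alpha<\infty$, and $\mathbb E[(1+\|\mathbf A_0\|^\alpha)e^{\varepsilon H_0}]<\infty$ for some $\varepsilon>0$.

For example, the variances of an extended constant-correlation GARCH(1,1) model satisfy such a recursion with $(\mathbf C_t)_{vw}=a_{vw}Z_{w,t}^2+b_{vw}$.

Put $\Pi_n=\mathbf A_0\cdots\mathbf A_{1-n}$ and $\mathbf M_n=\mathbf C_0\cdots\mathbf C_{1-n}$, and define $\mathbf M_n^{(k)}$ likewise. The top exponent of the block triangular matrices $\mathbf C_t$ is $-\min_k\gamma_k$. The stationary solutions of (1.1) are therefore $\mathbf Y_0=\sum_{n\ge0}\Pi_n\mathbf B_{-n}$ and $\mathbf V_0=\sum_{n\ge0}\mathbf M_n\mathbf D_{-n}$. After decreasing $\varepsilon<\alpha$, submultiplicativity gives the usual bounds
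$$\mathbb E\|\Pi_n\|^\varepsilon+\mathbb E\|\mathbf M_n\|^\varepsilon\le ce^{-n/c},\qquad \mathbb E\|\mathbf Y_0\|^\varepsilon+\mathbb E\|\mathbf V_0\|^\varepsilon<\infty. \tag{2.1}$$
Under **(K)**, Kesten's theorem ([21]; see [7, Theorem 4.4.5]) states that for every nonzero row vector $\mathbf w\ge0$,
$$u^\alpha\,\mathbb P(\mathbf w\mathbf Y_0>u)\to\psi(\mathbf w)\in(0,\infty). \tag{2.2}$$

### 2.1. The build-up of a systemic event

**Lemma 2.1.** *The function $\psi$ is increasing, $\alpha$-homogeneous and continuous. The convergence in (2.2) is uniform on $\|\mathbf w\|=1$, and $\mathbb E\psi(\mathbf w\mathbf A_0)=\psi(\mathbf w)$.*

*Proof.* Monotonicity and homogeneity follow from (2.2). If $\|\mathbf w-\mathbf w'\|\le\eta^2$, then
$$\mathbb P(\mathbf w'\mathbf Y_0>u)\le\mathbb P(\mathbf w\mathbf Y_0>(1-\eta)u)+\mathbb P(\|\mathbf Y_0\|>u/\eta).$$
This gives continuity and, with a finite net, uniform convergence. Finally, $u^\alpha\mathbb P(\mathbf w\mathbf Y_0>u\mid\zeta_0)$ tends to $\psi(\mathbf w\mathbf A_0)$ and is bounded by $c(\|\mathbf A_0\|+\|\mathbf B_0\|)^\alpha$. Take expectations. $\square$

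Let $\mathcal F_n=\sigma(\zeta_0,\dots,\zeta_{1-n})$. By the lemma, there is a law $\mathbb Q_{\mathbf w}$ of $(\zeta_t)_{t\le0}$ with $\mathbb P$-density $\psi(\mathbf w\Pi_n)/\psi(\mathbf w)$ on every $\mathcal F_n$. Put $\mathbb Q=\mathbb Q_{\mathbf a}$ and, for $k\in\mathcal K$,
$$\widetilde S_0(n)=\log\|\mathbf a\Pi_n\|,\qquad \widetilde S_k(n)=\log\|\mathbf M_n^{(k)}\|,\qquad S_k(n)=\log\|\mathbf C_n^{(k)}\cdots\mathbf C_1^{(k)}\| .$$
Real arguments are rounded down.

**Proposition 2.2.** *Assume **(K)**. There are constants $\lambda_0=\mu>0$ and $\lambda_k$, $k\in\mathcal K$, not depending on $\mathbf a$, such that $\widetilde S_k(n)/n\to\lambda_k$ $\mathbb Q$-a.s. As $x\to\infty$, as processes in $t\ge 0$,*
$$\Big(\frac{\widetilde S_k(xt)-\lambda_kxt}{\sqrt x}\Big)_{k\in\mathcal K\cup\{0\}}\overset d\to\widetilde W\ \text{ under }\mathbb Q,\qquad \Big(\frac{S_k(xt)+\gamma_kxt}{\sqrt x}\Big)_{k\in\mathcal K}\overset d\to W\ \text{ under }\mathbb P .$$
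*Here $\widetilde W$ and $W$ are centered, possibly degenerate, multivariate Brownian motions. If $k\in\mathcal K$ and $\lambda_k\ge0$, then $\widetilde W_k$ has positive variance.*

For scalar $A_t$ and $C_t$ the $\zeta_t$ remain iid under $\mathbb Q$, and
$$\mu=\mathbb E[A_0^\alpha\log A_0],\qquad \lambda_1=\mathbb E[A_0^\alpha\log C_0]. \tag{2.3}$$

Set $b=x^{1/4}$ and $T=\inf\{n:\widetilde S_0(n)>x-2b\}$. The time $-T$ marks the start of the build-up.

**Theorem 2.3.** *Under **(K)**,*
$$\sup_{F\in\mathcal F_T}|\mathbb P_u(F)-\mathbb Q(F)|\to0 .$$
*Moreover, $\mathbb P_u(T<\infty,\ \|\mathbf V_{-T}\|\le e^{Rb})\to1$ for some constant $R$.*

*Proof.* Consider the event
$$E_u=\{T\le2x/\mu,\ H_{1-n}\le b\text{ for }1\le n\le T\}\in\mathcal F_T .$$
Under $\mathbb Q$, the conditional density of $\zeta_{-n}$ given $\mathcal F_n$ is at most $c\|\mathbf A_{-n}\|^\alpha$. Hence
$$\sup_{t\le0}\mathbb E_{\mathbb Q}e^{\varepsilon H_t}<\infty , \tag{2.4}$$
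and Proposition 2.2 gives $\mathbb Q(E_u)\to1$.

On $E_u$ write $Y_0=r+\mathbf w\mathbf Y_{-T}$, with $\mathbf w=\mathbf a\Pi_T$ and $r=\sum_{n<T}\mathbf a\Pi_n\mathbf B_{-n}$. The definition of $T$ yields
$$ue^{-2b}<\|\mathbf w\|\le cue^{-b},\qquad r\le cxue^{-b}=o(u). \tag{2.5}$$
Under $\mathbb P$, given $\mathcal F_T$ and on $\{T<\infty\}$, the pair $(\mathbf Y_{-T},\mathbf V_{-T})$ has the stationary law. By Lemma 2.1, uniformly on $E_u$,
$$\mathbb P(Y_0>u\mid\mathcal F_T)=(1+o(1))\,u^{-\alpha}\psi(\mathbf a\Pi_T). \tag{2.6}$$
Dividing by $\mathbb P(Y_0>u)\sim u^{-\alpha}\psi(\mathbf a)$ gives $\mathbb P_u(F\cap E_u)=(1+o(1))\mathbb Q(F\cap E_u)$, uniformly in $F\in\mathcal F_T$. In particular $\mathbb P_u(E_u)\to1$, and the first claim follows.

The right side of (2.6) is at least $ce^{-2\alpha b}$. By (2.1), $\mathbb P_u(\|\mathbf V_{-T}\|>e^{Rb}\mid\mathcal F_T)\le ce^{(2\alpha-\varepsilon R)b}$ on $E_u$. Choose $R>2\alpha/\varepsilon$. $\square$

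*Remark 1.* The horizon is sharp. Since $T=x/\mu+O_{\mathbb Q}(\sqrt x)$, the two laws merge on $\mathcal F_n$ if $(n-x/\mu)/\sqrt x\to-\infty$. If this ratio tends to $+\infty$, they become singular. Indeed, $\|\mathbf a\Pi_n\|/u$ then diverges under $\mathbb Q$, whereas it is tight under $\mathbb P_u$ because $\mathbb E\psi(\mathbf a\Pi_n)=\psi(\mathbf a)$.

### 2.2. Existence of TMES

Following [22], we call $(V_t,\mathbf Y_t)$ *partially regularly varying* if there are a regularly varying function $g$ and nonzero measures $\nu_m$, finite away from $\{\mathbf y_1=\dots=\mathbf y_m=0\}$, such that
$$g(u)\,\mathbb E\varphi\big((V_t,\mathbf Y_t/u)_{t=1,\dots,m}\big)\to\int\varphi\,d\nu_m$$
for all $m$ and all bounded continuous $\varphi$ that vanish when $\max_t\|\mathbf y_t\|$ is small. Put $\lambda^*=\max_{k\in\mathcal K}\lambda_k$.

**Theorem 2.4.** *Under **(K)**, the series $(V_t,\mathbf Y_t)$ is partially regularly varying if and only if $\lambda^*<0$. More precisely:*

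1. *If $\lambda^*<0$, then $\widetilde{\mathbf V}_0=\sum_n\mathbf M_n\mathbf D_{-n}$ converges $\mathbb Q$-a.s. Let $\widetilde{\mathbf V}_h$ follow (1.1) from this initial law, with independent coefficients having their original law. For bounded continuous $f$,*
$$\delta(h)=\mathbb Ef(\widetilde V_{i,h}),\qquad \sup_{h\ge0}|\delta_u(h)-\delta(h)|\to0,\qquad \lim_{h\to\infty}\delta(h)=\mathbb EX_0 .$$
2. *If $\lambda^*\ge0$, then $V_h\to\infty$ in $\mathbb P_u$-probability for every fixed $h\ge0$. Hence $\delta(h)=f(\infty)$ for all $h$, whenever $f\ge0$ is continuous and has a limit $f(\infty)\le\infty$.*

In the second case $\delta(h)$ is constant and says nothing about duration. The lag must be allowed to grow with the threshold.

## 3. TMES at all lags

### 3.1. The cutoff profile

For a nonempty set $I$ of classes and functions $g=(g_k)$ on $[0,\infty)$, define the last-passage value
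$$L_I^\uparrow[g](t)=\sup\sum_{s=1}^{r}\big(g_{k_s}(t_s)-g_{k_s}(t_{s-1})\big).$$
The supremum is over $r\ge1$, chains $k_1\prec\dots\prec k_r$ in $I$, and times $0=t_0\le\dots\le t_r=t$. Define $L_I^\downarrow$ in the same way with decreasing chains. For $k\in\mathcal K$ put
$$\lambda_k^*=\max_{j\preceq k}\lambda_j,\qquad \kappa_k=(\lambda_k^*)^+/\mu,\qquad \gamma_k^*=\min_{j\succeq k}\gamma_j .$$
The constant in (1.2) is $\tau=\max_k\kappa_k/\gamma_k^*$.

Take $\widetilde W$ and $W$ independent, and set
$$\widetilde L_k=L^\downarrow_{\{j\preceq k:\ \lambda_j=\lambda_k^*\}}[\widetilde W],\qquad L_k=L^\uparrow_{\{j\succeq k:\ \gamma_j=\gamma_k^*\}}[W].$$
These describe the fluctuations during the build-up and during the recovery. Finally, let
$$U_k=\begin{cases}\widetilde L_k(1/\mu)-\kappa_k\widetilde W_0(1/\mu),&\lambda_k^*>0,\\ \max_{t\le1/\mu}\widetilde L_k(t),&\lambda_k^*=0,\\ 0,&\lambda_k^*<0,\end{cases}\qquad\quad \Xi=\max_{k:\ \kappa_k=\tau\gamma_k^*}\frac{U_k+L_k(\tau)}{\gamma_k^*}.$$

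The next theorem is our main result. In it, $h=h_u\ge0$ may depend on $u$.

**Theorem 3.1.** *Assume **(K)**. The following statements hold under $\mathbb P_u$ as $u\to\infty$.*

1. *Jointly over all classes $k$ and coordinates $v\in k$, we have $(\log V_{v,0}-\kappa_kx)/\sqrt x\overset d\to U_k$.*
2. *If $h/x\to t<\infty$, then $x^{-1}\log^+V_h\to\max_{j\preceq k}(\lambda_j/\mu-\gamma_kt)^+$ in probability.*
3. *Let $\lambda^*\ge0$. If $(h-\tau x)/\sqrt x\to s\in[-\infty,\infty]$ and $\mathbb P(\Xi=s)=0$, then for every continuous $f:[0,\infty]\to\mathbb R$,*
$$\delta_u(h)\to\mathbb P(\Xi>s)\,f(\infty)+\mathbb P(\Xi<s)\,\mathbb EX_0 .$$
*In particular, if $\Xi$ has no atom, then*
$$\sup_{h\ge0}\Big|\delta_u(h)-\mathbb EX_0-\big(f(\infty)-\mathbb EX_0\big)\,\mathbb P\Big(\Xi>\frac{h-\tau\log u}{\sqrt{\log u}}\Big)\Big|\to0. \tag{3.1}$$
*If $\lambda^*=0$, then $\tau=0$ and $\Xi>0$ a.s.*

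Thus the effect of a systemic event lasts for a time of order $1$, $\sqrt{\log u}$ or $\log u$, according as $\lambda^*$ is negative, zero or positive.

*Remark 2.* If $\lambda^*>0$ and a single pair $(j,k)$ attains the maximum in (1.2), then
$$\Xi=\gamma_k^{-1}\big(\widetilde W_j(1/\mu)-(\lambda_j/\mu)\widetilde W_0(1/\mu)+W_k(\tau)\big)$$
is normal. Non-normal profiles arise from ties, for example between identical institutions.

### 3.2. Heavy-tailed responses

Now let $X_t=V_t^p$ with $p>0$. Its conditional mean can be dominated by atypical paths, so other exponents appear. For $0\le z\le\alpha$ put
$$\Lambda_k(z)=\lim_{n\to\infty}n^{-1}\log\mathbb E\big[\|\Pi_n\|^z\|\mathbf M_n^{(k)}\|^p\big],$$
$$g_k=-\Lambda_k(0),\qquad \beta_k=\alpha-\sup\{z\in[0,\alpha]:\Lambda_k(z)<0\}.$$
Under the moment condition below, the limit exists by submultiplicativity and is a finite convex function of $z$.

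**Theorem 3.2.** *Assume **(K)**, $g_k>0$ for all $k$, and*
$$\mathbb E\big[(1+\|\mathbf A_0\|+\|\mathbf B_0\|)^\alpha(1+\|\mathbf C_0\|+\|\mathbf D_0\|)^p\big]<\infty .$$
*Then $\mathbb EX_0<\infty$. If $h/\log u\to t<\infty$, then*
$$\frac{\log\delta_u(h)}{\log u}\to\max_{j\preceq k}\,(\beta_j-g_kt)^+ .$$
*If $\liminf h/\log u>\tau_p:=\max_{j\preceq k}\beta_j/g_k$, then $\delta_u(h)\to\mathbb EX_0$.*

The expected loss therefore grows like a power of $u$ before lag $\tau_p\log u$ and is back at its mean afterwards. Theorem 3.1 implies $\tau_p\ge\tau$.

### 3.3. Examples

#### 3.3.1. Example: the system's own recovery

Let $V_t=Y_t$ be scalar, for instance a GARCH(1,1) variance. Put $\gamma=-\mathbb E\log A_0$ and $\sigma^2=\operatorname{var}(\log A_0)$. Then $\tau=1/\gamma$ and $\Xi\sim N(0,\sigma^2/\gamma^3)$.

For the rank $X_t=F_Y(Y_t)$ we get $\delta(h)=1$ at every lag, although the extremogram $\rho(h)=\mathbb E\min\{1,(A_1\cdots A_h)^\alpha\}$ tends to zero. The identity $\delta(h)=(1-\rho(h))\mathbb EX_0+\rho(h)\delta(0)$, stated for copula-based series in [22, Proposition 2.4], therefore needs a further assumption. The reason is that $Y_h$ can still be very large after it has fallen below $u$.

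#### 3.3.2. Example: contagion without tail dependence

Let both recursions be scalar with $B_t=D_t=1$, so that there is no spillover. Let $(\log A_t,\log C_t)$ be normal with negative means $-\gamma_0,-\gamma_1$, positive variances $\sigma_0^2,\sigma_1^2$ and correlation $\varrho\in(0,1)$. Put $r=\gamma_0\sigma_1/(\gamma_1\sigma_0)$. Then $\alpha=2\gamma_0/\sigma_0^2$, and (2.3) gives
$$\mu=\gamma_0,\qquad \lambda_1=\gamma_1(2\varrho r-1),\qquad \tau=(2\varrho r-1)^+/\gamma_0 .$$
Partial regular variation holds exactly when $2\varrho r<1$. If $2\varrho r>1$, the institution is affected $2\varrho r-1$ times as long as the system. For any $\varrho>0$, this factor can be arbitrarily large.

The tail index of $V_t$ is $\alpha_1=2\gamma_1/\sigma_1^2$, and
$$\kappa_1\alpha_1/\alpha=(2\varrho r-1)^+/r^2\le\varrho^2<1 .$$
Hence $V_h=u^{\kappa_1+o_P(1)}$ stays far below the quantile of $V$ that corresponds to $u$, which has order $u^{\alpha/\alpha_1}$. The cross-extremogram vanishes at every lag and misses the contagion entirely.

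Exchanging the two series replaces $r$ by $1/r$. If $r>\max\{2\varrho,1/(2\varrho)\}$, the causal tail coefficient equals one from $Y$ to $V$ and is less than one from $V$ to $Y$. In the linear models of [17] this pattern means that $Y$ causes $V$. Here neither series enters the equation of the other.

#### 3.3.3. Example: a chain of identical institutions

Let $Y_t=V_{1,t}=A_{1,t}V_{1,t-1}+1$ satisfy **(K)**, and let
$$V_{k,t}=A_{k,t}V_{k,t-1}+V_{k-1,t-1}+1,\qquad k=2,\dots,d,$$
where all $A_{k,t}$ are iid. Take $i=d$, and $\gamma,\sigma$ as in Section 3.3.1. Then $\kappa_k=1$, $U_k=0$, $\tau=1/\gamma$ and $\Xi=L_1(1/\gamma)/\gamma$.

By [2], the last-passage value at time one of $d$ independent standard Brownian motions has the law of the largest eigenvalue of a $d\times d$ GUE matrix with standard normal diagonal entries. So $\Xi$ is distributed as $\sigma\gamma^{-3/2}$ times this eigenvalue, and the TMES curve traces its survival function.

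## 4. Empirical TMES and its extrapolation

Let $f:[0,\infty]\to\mathbb R$ be continuous. Suppose that we observe $(X_t,Y_t)$ for $1\le t\le n+N$, where $N=\lfloor\log^2n\rfloor$. Write $u(q)$ for the upper $q$-quantile of $Y_0$. Let $\widehat\delta_q(h)$ be the average of $X_{t+h}$ over the indices $t$ of the $\lfloor nq\rfloor$ largest values among $Y_1,\dots,Y_n$. This is the estimator of [22] with a data-driven threshold. A real argument $h$ is rounded down and truncated to $[0,N]$.

Formula (3.1) says that raising the threshold shifts and stretches the curve along the lag axis. Let $\widehat h_q$ be the first lag at which $\widehat\delta_q$ is at least as close to $\widehat\delta_q(N)$ as to $\widehat\delta_q(0)$. For $K\ge1$ define
$$\widehat t=2\widehat h_q-4\widehat h_{q^{1/4}},\qquad \widehat\delta_{q,K}(h)=\widehat\delta_q\Big(\widehat t+\frac{h-K\widehat t}{\sqrt K}\Big).$$
This estimator requires no knowledge of the network, the coefficients or the tail index.

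**Theorem 4.1.** *Assume **(K)** and let $q=n^{-\theta}$ with $0<\theta<1$. Then*
$$\sup_{h\ge0}|\widehat\delta_q(h)-\delta_{u(q)}(h)|\overset{\mathbb P}\to0. \tag{4.1}$$
*If moreover $\lambda^*\ge0$, $\Xi$ has no atom and $f(\infty)\ne\mathbb EX_0$, then for every $K\ge1$,*
$$\sup_{h\ge0}|\widehat\delta_{q,K}(h)-\delta_{u(q^K)}(h)|\overset{\mathbb P}\to0. \tag{4.2}$$

For $K>1/\theta$, the sample contains no exceedance of $u(q^K)$ with probability tending to one. If $\lambda^*<0$, no extrapolation is needed, by (4.1) and Theorem 2.4.

## Appendix A: Proof of Proposition 2.2

We use projective contraction, as is customary for products of positive matrices [19, 8]. We give the proof under $\mathbb Q$. Under $\mathbb P$ the same proof applies to the matrices $(\mathbf C_n^{(k)})^\top$, with all densities equal to one.

Put $\mathbf G_n^{(0)}=\mathbf A_{1-n}$ and $\mathbf G_n^{(k)}=\mathbf C_{1-n}^{(k)}$. A state is a tuple $\mathbf s=(\mathbf w_k)_{k\in\mathcal K\cup\{0\}}$ of probability row vectors. Let $\mathbf s_n$ consist of the normalized vectors $\mathbf w_k\mathbf G_1^{(k)}\cdots\mathbf G_n^{(k)}$. Under $\mathbb Q_{\mathbf w_0}$ this is a Markov chain, whose operator we call $\mathcal Q$. It is a Feller chain on a compact space, so it has an invariant law $\pi$.

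Hilbert's metric is $d_H(\mathbf w,\mathbf w')=\inf\{\log(r_2/r_1):r_1\mathbf w'\le\mathbf w\le r_2\mathbf w'\}\in[0,\infty]$. Nonnegative matrices do not increase it. By Birkhoff's theorem [4], a positive matrix has an image of finite diameter $D$ and contracts $d_H$ by the factor $\tanh(D/4)$. We use the metric $\Delta(\mathbf s,\mathbf s')=\min\{1,\max_kd_H(\mathbf w_k,\mathbf w_k')\}$.

Choose $m$ such that every product of $m$ matrices $\mathbf G_n^{(k)}$ is positive. Let $\Gamma$ be an event of positive probability on which $H_0,\dots,H_{1-m}$ are bounded by a constant. On $\Gamma$, the entries of the first $m$-fold products are bounded away from zero and infinity. Hence $\inf_{\mathbf w}\mathbb Q_{\mathbf w}(\Gamma)>0$. We need three facts.

(a) The total variation distance between $\mathbb Q_{\mathbf w_0}$ and $\mathbb Q_{\mathbf w_0'}$ is at most $c_0\Delta$. Indeed, if $\Delta<1$, then $e^{-\Delta}\mathbf w_0'\le\mathbf w_0\le e^\Delta\mathbf w_0'$. By Lemma 2.1, the ratio of the two densities on any $\mathcal F_n$ lies between $e^{-2\alpha\Delta}$ and $e^{2\alpha\Delta}$.

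(b) This distance is also at most $1-c_1$, for some $c_1>0$. On $\Gamma$ we have $\mathbf w_0\Pi_m\ge c\,\mathbf w_0'\Pi_m$, and so $\mathbb Q_{\mathbf w_0}\ge c\,\mathbb Q_{\mathbf w_0'}(\,\cdot\cap\Gamma)$.

(c) Let $N_n$ count the successive blocks of length $m$, among the first $n$ steps, on which the shifted event $\Gamma$ occurs. The map $\mathbf s\mapsto\mathbf s_n$ has Lipschitz constant at most $\min\{1,ce^{-N_n/c}\}$. Under every $\mathbb Q_{\mathbf w}$, the count $N_n$ dominates a binomial variable with a fixed success probability. The mean of this bound is therefore at most some $\eta_n\to0$, uniformly in $\mathbf w$.

To compare $\mathcal Q^ng(\mathbf s)$ and $\mathcal Q^ng(\mathbf s')$ for a Borel Lipschitz function $g$, first change the starting point and then the law of the coefficients. Facts (a)–(c) give
$$\operatorname{Lip}(\mathcal Q^ng)\le\eta_n\operatorname{Lip}(g)+c_0\operatorname{osc}(g),\qquad \operatorname{osc}(\mathcal Q^ng)\le\eta_n\operatorname{Lip}(g)+(1-c_1)\operatorname{osc}(g).$$
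For large $n$, the operator $\mathcal Q^n$ thus contracts the seminorm $\operatorname{osc}+\frac{c_1}{2c_0}\operatorname{Lip}$ by the factor $1-c_1/2$. Consequently $\mathcal Q^ng\to\pi(g)$ geometrically, both uniformly and in the Lipschitz seminorm.

The increment $\sigma(\mathbf s,\zeta_0)=(\log\|\mathbf w_k\mathbf G_1^{(k)}\|)_k$ is bounded and Lipschitz in $\mathbf s$, with constants $cH_0$. The same holds for the one-step density, with constants $c\|\mathbf A_0\|^\alpha$. So the mean increment $\bar\sigma(\mathbf s)$ is Lipschitz. Put $\lambda=\pi(\bar\sigma)$ and $\phi=\sum_{n\ge0}(\mathcal Q^n\bar\sigma-\lambda)$. Then $\phi$ is bounded and Lipschitz, and
$$\sum_{t=1}^n\sigma(\mathbf s_{t-1},\zeta_{1-t})-n\lambda+\phi(\mathbf s_n)-\phi(\mathbf s_0) \tag{A.1}$$
is a martingale. Its increments have bounded conditional third moments. Their conditional covariance is a Lipschitz function of the state, whose time averages converge in $L^2$ by the geometric convergence above. The martingale strong law and functional central limit theorem [15, Theorem 7.1.4] apply. With $\mathbf w_0=\mathbf a$ and the other $\mathbf w_k$ uniform, the sum in (A.1) equals $\widetilde S(n)$ up to constants. This proves the limit statements.

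For small $\eta>0$, (2.1) gives
$$\mathbb Q(\widetilde S_0(n)\le\eta n)\le ce^{(\alpha-\varepsilon)\eta n}\,\mathbb E\|\Pi_n\|^\varepsilon\to0 ,$$
so $\mu>0$. Finally, suppose that $\widetilde W_k$ has variance zero for some $k\in\mathcal K$. For $\pi$-almost every starting state, the $k$th component of (A.1) then vanishes a.s. Hence $|\log\|\mathbf w_k\mathbf M_n^{(k)}\|-n\lambda_k|\le c$ holds $\mathbb Q_{\mathbf w_0}$-a.s. It also holds $\mathbb P$-a.s., because the two laws are equivalent on $\mathcal F_n$. By primitivity, $\lambda_k=-\gamma_k<0$. $\square$

## Appendix B: Proof of Theorem 3.1

We start with two deterministic lemmas, each used in both directions of time. In the backward direction, $(\mathbf G_t,S,L)$ stands for $(\mathbf C_{1-t},\widetilde S,L^\downarrow)$. In the forward direction it stands for $(\mathbf C_t^\top,S,L^\uparrow)$. Let $I(v,w)$ be the set of classes visited by paths $v=v_0,v_1,\dots,v_r=w$ of any length with $(\mathbf G_1)_{v_{s-1}v_s}>0$ for all $s$.

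**Lemma B.1.** *There are constants $c$ and $n_0\ge m$ with the following property. Suppose that $b\ge1+\log(n+1)$ and that all positive entries of $\mathbf G_1,\dots,\mathbf G_n$ lie in $[e^{-b},e^b]$. Then $|S_k(t)-S_k(t-1)|\le cb$ for $t\le n$ and $k\in\mathcal K$. If $I=I(v,w)$ is nonempty, then*
$$L_I[S](n)-cb\le\log(\mathbf G_1\cdots\mathbf G_n)_{vw}\le L_I[S](n)+cb,$$
*where the lower bound requires $n\ge n_0$.*

*Proof.* Every row of a primitive block has a positive entry, which gives the bound on increments. Let $t-s\ge2m$. Splitting off the first and last $m$ factors shows that the entries of $\mathbf G_{s+1}^{(k)}\cdots\mathbf G_t^{(k)}$ agree with one another up to a factor $e^{cb}$. Multiplying on the left by $\mathbf G_1^{(k)}\cdots\mathbf G_s^{(k)}$ and taking norms shows that each of them equals
$$\exp\{S_k(t)-S_k(s)+O(b)\}. \tag{B.1}$$
For $t-s<2m$, (B.1) remains an upper bound.

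The entry $(\mathbf G_1\cdots\mathbf G_n)_{vw}$ is a sum over paths. Group the paths by the classes they visit and the times at which they change class. There are at most $c(n+1)^d$ groups. By (B.1), each contributes at most $\exp\{L_I[S](n)+cb\}$.

Conversely, take an optimal chain with its times. Insert intervals of length zero so that it starts in the class of $v$, ends in the class of $w$, and has a direct link between consecutive classes. If $n\ge n_0$, the times can be moved by a bounded amount so that every interval is longer than $2m$. This costs $O(b)$. Now use one step for each link and (B.1) within each class. $\square$

**Lemma B.2.** *Let $g_k^x(t)=\sqrt x\,\theta_kt+w_k^x(t)$, where $w_k^x\to w_k$ locally uniformly and $w_k$ is continuous. Put $\theta^*=\max_{k\in I}\theta_k$ and $I^*=\{k\in I:\theta_k=\theta^*\}$. Then, locally uniformly in $t$,*
$$L_I[g^x](t)-\sqrt x\,\theta^*t\to L_{I^*}[w](t).$$

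*Proof.* Restricting to chains in $I^*$ gives the lower bound. On a compact interval the $w_k^x$ are uniformly bounded, so a nearly optimal chain spends time $O(x^{-1/2})$ outside $I^*$. Give this time to neighboring classes of the chain that lie in $I^*$, or to any class of $I^*$ if there are none. The drift does not decrease, and the remaining sum changes by $o(1)$ by uniform continuity. $\square$

*Proof of part 1.* On $\{T<\infty\}$,
$$\mathbf V_0=\sum_{n<T}\mathbf M_n\mathbf D_{-n}+\mathbf M_T\mathbf V_{-T}. \tag{B.2}$$
Work on $E_u\cap\{\|\mathbf V_{-T}\|\le e^{Rb}\}$, whose $\mathbb P_u$-probability tends to one. For $v\in k$, Lemma B.1 gives
$$\log V_{v,0}=\max_{n\le T}L^\downarrow_{\{j\preceq k\}}[\widetilde S](n)+O(b). \tag{B.3}$$
For the lower bound we use the terms $n_0\le n<T$ of (B.2) and the fact that $\mathbf D_{-n}$ has a positive entry in every class. The omitted values of $n$ change the maximum by $O(b)$.

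The maximum in (B.3) is $\mathcal F_T$-measurable. By Theorem 2.3 we may find its limit law under $\mathbb Q$. Use a Skorokhod representation of Proposition 2.2. Since $\widetilde S_0(T)=x+O(b)$ on $E_u$,
$$T=\frac x\mu-\frac{\sqrt x}{\mu}\widetilde W_0(1/\mu)+o_P(\sqrt x).$$
By Lemma B.2, uniformly in $n\le2x/\mu$,
$$L^\downarrow_{\{j\preceq k\}}[\widetilde S](n)=\lambda_k^*n+\sqrt x\,\widetilde L_k(n/x)+o_P(\sqrt x).$$
The process $\widetilde L_k$ is continuous and starts at zero. There are three cases.

- If $\lambda_k^*>0$, the maximum is attained within $O_P(\sqrt x)$ of $T$. It equals $\lambda_k^*T+\sqrt x\,\widetilde L_k(1/\mu)+o_P(\sqrt x)$.
- If $\lambda_k^*=0$, it equals $\sqrt x\max_{t\le1/\mu}\widetilde L_k(t)+o_P(\sqrt x)$.
- If $\lambda_k^*<0$, it is attained within $O_P(\sqrt x)$ of zero and is $o_P(\sqrt x)$.

This proves part 1. If $\lambda_k^*=0$, some $j\preceq k$ has $\lambda_j=0$, and Proposition 2.2 gives $U_k\ge\max_{t\le1/\mu}\widetilde W_j(t)>0$ a.s. In particular, $\Xi>0$ a.s. when $\lambda^*=0$.

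*Proof of parts 2 and 3.* Write $V_h=J_h+F_h$, where
$$J_h=(\mathbf C_h\cdots\mathbf C_1\mathbf V_0)_i,\qquad F_h=\sum_{t=1}^h(\mathbf C_h\cdots\mathbf C_{t+1}\mathbf D_t)_i . \tag{B.4}$$
Under $\mathbb P_u$, the sequence $(\zeta_t)_{t\ge1}$ has its original law and is independent of the past. So $F_h$ is tight and converges to the stationary law of $V_0$ as $h\to\infty$. By passing to subsequences, it suffices to treat three cases.

*Case 1: $h$ is fixed.* Let $k$ be the class of $i$, so that $\lambda_k^*=\lambda^*$. Then
$$\min_{w\in k}\log V_{w,0}-O_P(1)\le\log V_h\le\log^+\|\mathbf V_0\|+O_P(1).$$
Part 1 gives part 2. If $\lambda^*\ge0$, then $\kappa_k>0$ or $U_k>0$, and $V_h\to\infty$ in probability. This is part 3, because here $s=-\infty$ if $\lambda^*>0$ and $s=0$ if $\lambda^*=0$.

*Case 2: $h/x\to\infty$.* By part 1, $\log^+\|\mathbf V_0\|=O_P(x)$. Hence $J_h\to0$ by (2.1), as required.

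*Case 3: $h\to\infty$ and $h=O(x)$.* Fix $R'$. With probability tending to one, $H_t\le b$ for $1\le t\le R'x$. Apply Lemmas B.1 and B.2 in the forward direction and combine them with part 1. On a Skorokhod space, uniformly in $n_0\le n\le R'x$,
$$\log J_n=\max_{k}\Big\{\kappa_kx-\gamma_k^*n+\sqrt x\,\big(U_k+L_k(n/x)\big)\Big\}+o_P(\sqrt x), \tag{B.5}$$
with $(U_k)$ independent of $W$. This proves part 2. It also shows that $J_h\to\infty$ if $s=-\infty$ and $J_h\to0$ if $s=\infty$.

For finite $s$, (B.5) gives
$$x^{-1/2}\log J_h\overset d\to\max_{k:\ \kappa_k=\tau\gamma_k^*}\{U_k+L_k(\tau)-\gamma_k^*s\}.$$
The limit has the sign of $\Xi-s$ and is a.s. nonzero. Let $r=\lfloor h^{1/4}\rfloor$ and $E=\{J_{h-r}>1\}$. By (B.5), $\log J_h-\log J_{h-r}=o_P(\sqrt x)$. Therefore $\mathbb P_u(E)\to\mathbb P(\Xi>s)$, and in probability $J_h\to\infty$ on $E$ while $J_h\to0$ off $E$.

By (2.1), $F_h$ differs by $o_P(1)$ from the sum of its last $r$ terms. That sum is independent of $E$ and converges to the stationary law. This proves the limit in part 3. Another subsequence argument gives (3.1). $\square$

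## Appendix C: Proof of Theorem 2.4

Let $\lambda^*\ge0$. Case 1 in Appendix B shows that $V_h\to\infty$, which gives statement 2. This applies in particular when $\mathbf a$ is uniform. Partial regular variation would make the law of $V_0$ given $\|\mathbf Y_0\|>u$ converge to a probability measure on $\mathbb R$, so it fails.

Let $\lambda^*<0$. By (2.4) and the Borel–Cantelli lemma, $\max_{0\le t\le n}H_{-t}=O(\log n)$ $\mathbb Q$-a.s. Lemma B.1 and Proposition 2.2 then give
$$\limsup_n n^{-1}\log\|\mathbf M_n\|\le\lambda^*<0\qquad\mathbb Q\text{-a.s.}$$
So the series $\widetilde{\mathbf V}_0$ converges. By Theorem 2.3, the last term of (B.2) tends to zero in $\mathbb P_u$-probability, and the sum converges in law to $\widetilde{\mathbf V}_0$. The formula for $\delta(h)$ follows from (B.4). Since $\mathbf V_0$ is tight, $J_h\to0$ whenever $h\to\infty$. Thus $\delta_u(h)$ and $\delta(h)$ both tend to $\mathbb EX_0$ along such lags, and the convergence is uniform in $h$.

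It remains to prove partial regular variation. Take $\mathbf a$ uniform. Under $\mathbb Q$, infinitely many shifts of $\Gamma$ occur. By Birkhoff's theorem, the nested cones $\Pi_n\mathbb R_+^l$ shrink to the ray through a random unit vector $\Theta$. By (2.5), $\mathbf Y_0=\Pi_T\mathbf Y_{-T}+o(u)$ on $E_u$. Theorem 2.3 now gives
$$(\mathbf V_0,\mathbf Y_0/\|\mathbf Y_0\|)\overset d\to(\widetilde{\mathbf V}_0,\Theta)\quad\text{given }\|\mathbf Y_0\|>u .$$
Applying this at all thresholds $yu$, and using (2.2), shows that $\|\mathbf Y_0\|/u$ converges jointly to an independent Pareto variable.

Let $\varphi$ be as in the definition, vanishing when $\max_{t\le m}\|\mathbf y_t\|\le\eta$. For any $\eta'>0$, the contribution of $\{\|\mathbf Y_0\|>\eta'u\}$ to $u^\alpha\mathbb E\varphi$ converges, by the continuous mapping theorem. Put $Z=\prod_{t=1}^m(1+\|\mathbf A_t\|+\|\mathbf B_t\|)$. For large $u$, the remaining contribution is at most
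$$cu^\alpha\,\mathbb P\big(Z(1+\|\mathbf Y_0\|)>\eta u,\ \|\mathbf Y_0\|\le\eta'u\big)\le c\eta^{-\alpha}\,\mathbb E\big[Z^\alpha;\,Z>\eta/(2\eta')\big].$$
This tends to zero as $\eta'\to0$. Hence $u^\alpha\mathbb E\varphi$ converges to a fixed positive multiple of
$$\int_0^\infty\mathbb E\,\varphi\big((\widetilde V_{i,t},\,y\mathbf A_t\cdots\mathbf A_1\Theta)_{t\le m}\big)\,y^{-\alpha-1}dy .\qquad\square$$

## Appendix D: Proof of Theorem 3.2

Number the coordinates so that the first entry of $\mathbf B_0$ is positive. Let $v\in k$, $w\in j\preceq k$ and $0\le z\le\alpha$. We first show that
$$\lim_n\frac1n\log\mathbb E\big[\|\Pi_n\|^z(\mathbf M_n)_{vw}^p\big]=\lim_n\frac1n\log\mathbb E\big[(\Pi_n)_{11}^z(\mathbf M_n)_{vw}^p\big]=\max_{j\preceq r\preceq k}\Lambda_r(z). \tag{D.1}$$
For the upper bound, group the paths as in Lemma B.1. Bound each group by the product of the norms over its segments, and split $\|\Pi_n\|$ at the same times. The segments are independent and there are polynomially many groups.

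For the lower bound, use the first and last $n_0$ steps to connect $v$ and $w$ with all coordinates of class $r$, and to connect coordinate $1$ of the system with all others. The connecting entries are a.s. positive and independent of the middle part. So the second expectation is at least $c\,\mathbb E[\|\Pi_{n-2n_0}\|^z\|\mathbf M_{n-2n_0}^{(r)}\|^p]$. This proves (D.1). Taking $z=0$ shows that $\mathbb E\|\mathbf V_0\|^p<\infty$.

Next we claim that, for $v\in k$,
$$x^{-1}\log\mathbb E[V_{v,0}^p\mid Y_0>u]\to\beta_k^*:=\max_{j\preceq k}\beta_j . \tag{D.2}$$

*Upper bound.* Convexity and $\Lambda_j(0)<0$ give $\beta_k^*<\alpha$. Take $0<z<\alpha-\beta_k^*$. Then $\Lambda_j(z)<0$ for all $j\preceq k$. Also $\mathbb E\|\Pi_n\|^z$ decays geometrically, by (2.1), **(K)** and Hölder's inequality. Put $y_n=\mathbf a\Pi_n\mathbf B_{-n}$ and $v_n=(\mathbf M_n\mathbf D_{-n})_v$. Splitting both products after $\min(n,n')$ steps and using (D.1) gives
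$$\mathbb E[y_n^zv_{n'}^p]\le ce^{-\max(n,n')/c}.$$
We have $(\sum_ny_n)^z\le c\sum_n(n+1)^{2z}y_n^z$, and similarly for $v_n$. Hence $\mathbb E[Y_0^zV_{v,0}^p]<\infty$. By Markov's inequality and (2.2), the conditional mean is at most $cu^{\alpha-z}$.

*Lower bound.* By Theorem 3.1(1), the lower limit in (D.2) is nonnegative. Suppose that $j\preceq k$ and $\beta_j>0$, and take $z\in(\alpha-\beta_j,\alpha)$. Convexity gives $\Lambda_j(z)>0$. Choose $w\in j$ at which $\mathbf D_0$ is positive. By (D.1), there is an $N\ge m$ such that $\xi=(\Pi_N)_{11}$ and $\chi=(\mathbf M_N)_{ww}$ satisfy
$$\mathbb E[\xi^z\chi^p]>1>\mathbb E\chi^p .$$
Under the law tilted by $\xi^z\chi^p$, the mean $\nu$ of $\log\xi$ is the derivative at $z$ of the convex function $\log\mathbb E[\xi^{\,\cdot}\chi^p]$. It is therefore finite and positive. For iid copies $(\xi_s,\chi_s)$, small $\eta>0$ and large $r$, the law of large numbers under this tilt yields
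$$\mathbb E\Big[\prod_{s\le r}\chi_s^p;\ \prod_{s\le r}\xi_s>e^{r(\nu-\eta)}\Big]\ge\tfrac12e^{-zr(\nu+\eta)} .$$
Take $r=\lceil x/(\nu-2\eta)\rceil$, and place these $r$ blocks after the first $n_0$ backward steps. Then $Y_0\ge Z_1\prod\xi_s$ and $V_{v,0}\ge Z_2\prod\chi_s$, where $(Z_1,Z_2)$ is positive, independent of the blocks, and has a fixed law. Therefore
$$\mathbb E[V_{v,0}^p;\,Y_0>u]\ge cu^{-z(\nu+\eta)/(\nu-2\eta)} .$$
Let $\eta\downarrow0$ and then $z\downarrow\alpha-\beta_j$. This proves (D.2).

Finally, use (B.4). By independence, $\mathbb E[J_h^p\mid Y_0>u]$ lies between constant multiples of
$$\sum_w\mathbb E\big[(\mathbf M_h)_{iw}^p\big]\,\mathbb E[V_{w,0}^p\mid Y_0>u].$$
If $h\to\infty$, then by (D.1) and (D.2) the logarithm of this sum is $\max_{j\preceq k}(\beta_jx-g_kh)+o(x+h)$. The same holds for bounded $h$, because $(\mathbf M_h)_{iw}>0$ for some $w$ in the class of $i$. Moreover $\mathbb EF_h^p\uparrow\mathbb EX_0\in(0,\infty)$. This gives the exponent. If $\liminf h/x>\tau_p$, then $J_h\to0$ in $L^p(\mathbb P_u)$, and so $\delta_u(h)\to\mathbb EX_0$. $\square$

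## Appendix E: Proof of Theorem 4.1

Write $u=u(q)$. Let $Y_t'$ and $V_t'$ be the stationary series truncated after $N$ terms. By (2.1), for every $\eta>0$,
$$\mathbb P(Y_0-Y_0'>\eta)+\mathbb P(V_0-V_0'>\eta)=o(1/n). \tag{E.1}$$
So the truncation error tends to zero in probability, uniformly over the sample. By (2.2), also $\mathbb P(Y_0'>yu)\sim y^{-\alpha}q$ for each $y>0$.

For $h\le N$ consider
$$\Sigma(y,h)=\frac1{nq}\sum_{t=1}^nf(V_{t+h}')\,\mathbb 1(Y_t'>yu).$$
The summands are $2N$-dependent and have second moments $O(q)$. The variance is therefore $O(N/(nq))$. Since $N^2/(nq)\to0$, Chebyshev's inequality gives $\max_{h\le N}|\Sigma(y,h)-\mathbb E\Sigma(y,h)|\to0$ in probability. By (E.1) and the uniform continuity of $f$, we have $\mathbb E\Sigma(1,h)=\delta_u(h)+o(1)$ uniformly in $h\le N$.

With $f=1$, the same argument shows that $\#\{t\le n:Y_t'>yu\}=(y^{-\alpha}+o_P(1))nq$. Apply this with $y$ slightly above and below one. It follows that the indices of the $\lfloor nq\rfloor$ largest $Y_t$ differ from $\{t\le n:Y_t'>u\}$ in $o_P(nq)$ elements. This proves (4.1) for $h\le N$. For $h\ge N$ we have $\delta_u(h)\to\mathbb EX_0$ uniformly, by Case 2 in Appendix B. Hence (4.1) holds.

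For (4.2), note that $\Xi$ is a supremum of linear functionals of a Gaussian process. Gaussian measures are log-concave [5], so the distribution function of $\Xi$ is log-concave. It is therefore strictly increasing wherever it lies in $(0,1)$, and $\Xi$ has a unique median $s_0$. By (2.2), $\log u(q^K)=Kx+O(1)$ for every fixed $K>0$. Applying (3.1) and (4.1) at the levels $q$ and $q^{1/4}$ gives
$$\widehat h_q=\tau x+s_0\sqrt x+o_P(\sqrt x),\qquad \widehat h_{q^{1/4}}=\tau x/4+s_0\sqrt x/2+o_P(\sqrt x).$$
Thus $\widehat t=\tau x+o_P(\sqrt x)$. Uniformly in $h$,
$$\frac1{\sqrt x}\Big(\widehat t+\frac{h-K\widehat t}{\sqrt K}-\tau x\Big)=\frac{h-\tau Kx}{\sqrt{Kx}}+o_P(1).$$
Truncating the argument to $[0,N]$ has no asymptotic effect, because $\mathbb P(\Xi>-\tau\sqrt x)\to1$ and $N/x\to\infty$. Now (4.2) follows from (4.1), from (3.1) at the levels $q$ and $q^K$, and from the continuity of the law of $\Xi$. $\square$

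## References

[1] Asmussen, S. (1982). Conditioned limit theorems relating a random walk to its associate, with applications to risk reserve processes and the GI/G/1 queue. *Adv. Appl. Probab.* **14** 143–170.

[2] Baryshnikov, Yu. (2001). GUEs and queues. *Probab. Theory Related Fields* **119** 256–274.

[3] Basrak, B., Davis, R. A. and Mikosch, T. (2002). Regular variation of GARCH processes. *Stochastic Process. Appl.* **99** 95–115.

[4] Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* **85** 219–227.

[5] Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* **12** 239–252.

[6] Bücher, A. and Krali, M. (2026). Causal and conditional tail coefficients: asymptotics, inference and graph recovery. arXiv:2611.18225.

[7] Buraczewski, D., Damek, E. and Mikosch, T. (2016). *Stochastic Models with Power-Law Tails*. Springer.

[8] Buraczewski, D. and Mentemeier, S. (2016). Precise large deviation results for products of random matrices. *Ann. Inst. Henri Poincaré Probab. Stat.* **52** 1474–1513.

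[9] Cai, J.-J., Einmahl, J. H. J., de Haan, L. and Zhou, C. (2015). Estimation of the marginal expected shortfall: the mean when a related variable is extreme. *J. R. Stat. Soc. Ser. B* **77** 417–442.

[10] Cai, J.-J. and Musta, E. (2020). Estimation of the marginal expected shortfall under asymptotic independence. *Scand. J. Stat.* **47** 56–83.

[11] Collamore, J. F. and Mentemeier, S. (2018). Large excursions and conditioned laws for recursive sequences generated by random matrices. *Ann. Probab.* **46** 2064–2120.

[12] Damek, E., Matsui, M. and Świątkowski, W. (2019). Componentwise different tail solutions for bivariate stochastic recurrence equations with application to GARCH(1,1) processes. *Colloq. Math.* **155** 227–254.

[13] Davis, R. A. and Mikosch, T. (2009). The extremogram: a correlogram for extreme events. *Bernoulli* **15** 977–1009.

[14] Diaconis, P. (1996). The cutoff phenomenon in finite Markov chains. *Proc. Natl. Acad. Sci. USA* **93** 1659–1664.

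[15] Ethier, S. N. and Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence*. Wiley.

[16] Glynn, P. W. and Whitt, W. (1991). Departures from many queues in series. *Ann. Appl. Probab.* **1** 546–572.

[17] Gnecco, N., Meinshausen, N., Peters, J. and Engelke, S. (2021). Causal discovery in heavy-tailed models. *Ann. Statist.* **49** 1755–1778.

[18] Goegebeur, Y., Guillou, A. and Qin, J. (2024). Marginal expected shortfall risk measure for time series. Preprint.

[19] Hennion, H. (1997). Limit theorems for products of positive random matrices. *Ann. Probab.* **25** 1545–1587.

[20] Jeantheau, T. (1998). Strong consistency of estimators for multivariate ARCH models. *Econometric Theory* **14** 70–86.

[21] Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* **131** 207–248.

[22] Liu, J., Liu, X. and Zhao, Y. (2025). Time-lagged marginal expected shortfall. arXiv:2505.04243.

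[23] Martínez, S. and Ycart, B. (2001). Decay rates and cutoff for convergence and hitting times of Markov chains with countably infinite state space. *Adv. Appl. Probab.* **33** 188–205.

[24] Mentemeier, S. and Wintenberger, O. (2022). Asymptotic independence ex machina: extreme value theory for the diagonal SRE model. *J. Time Series Anal.* **43** 750–780.
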